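# A Sharp Phase Transition for Riemannian Gradient Descent in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Riemannian gradient descent (RGD) with unit step size and spectral initialization recovers a $d_1\times d_2$ matrix of rank $r$ and condition number $\kappa$ from $m=C\kappa^2r(d_1+d_2)$ Gaussian measurements. Experiments show a sharp boundary between failure and success, but existing theory does not locate it. For fixed rank and growing dimensions, we locate it at $m=(3+2\sqrt2)\,r(d_1+d_2-r)$. Below this value, RGD fails from almost every starting point. Above it, spectrally initialized RGD converges linearly for square matrices with $\kappa$ close to one, including all those of rank one, and for sufficiently tall matrices with any $\kappa$. The proof shows that the curvature of the rank-$r$ manifold damps the oscillation that becomes unstable at the boundary.

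## 1 INTRODUCTION

We consider the recovery of a rank-$r$ matrix $X_\star\in\mathbb R^{d_1\times d_2}$ from $b=\mathcal A(X_\star)$, where

$$[\mathcal A(X)]_i=\frac1{\sqrt m}\langle A_i,X\rangle,\qquad i=1,\dots,m,\tag{1}$$

and the $A_i$ have independent $\mathcal N(0,1)$ entries. The unknown has $r(d_1+d_2-r)$ degrees of freedom. We call the ratio of $m$ to this number the oversampling ratio.

For convex methods the critical ratio is well understood. For example, nuclear norm minimization needs a ratio of $3$ for large square matrices of small rank [Donoho et al., 2013]. Approximate message passing also admits precise predictions [Romanov and Gavish, 2018], because its correction term reduces the dynamics to a scalar recursion.

For plain non-convex iterations, the available guarantees give orders of magnitude. Wei et al. [2016] analyzed RGD under a restricted isometry condition that corresponds to a ratio $O(\kappa^2r)$. Building on Stöger and Zhu [2025], Cai, Wu and Xia [2025] reduced this to $O(\kappa^2)$ for unit step size. The same order has since been proved for scaled gradient descent [Li and Huang, 2026] and the Riemannian Gauss–Newton method [Wu et al., 2026]. Oymak et al. [2018] give explicit sufficient constants for projected gradient descent.

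Exact descriptions of such iterations are also known. They either use fresh samples at every step [Chandrasekher et al., 2023] or lead to mean-field equations with memory [Celentano et al., 2021], whose long-time behavior is difficult to determine.

The experiments of Cai, Wu and Xia [2025, Figure 1] suggest that more can be said. They report a sharp boundary that is linear in $r$ and nearly independent of $\kappa$. Their proof needs a restricted isometry constant below $10^{-4}$, so it operates far from this boundary. We ask where the boundary is.

Linearization gives a candidate. The Hessian at $X_\star$ is a Wishart matrix, and a unit step is stable when its largest eigenvalue is below $2$. This happens for ratios above $3+2\sqrt2\approx5.83$. Local calculations of this type are standard; see Vu et al. [2022] for matrix completion. They do not determine the transition, because the neighborhood in which they apply shrinks to a point at the critical ratio. The spectral initialization, in contrast, still has a relative error of about $44\%$ there, for square matrices with $\kappa=1$.

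We prove that RGD nevertheless converges at every ratio above $3+2\sqrt2$, for the two families of matrices in Table 1. To our knowledge, this is the first exact sampling threshold for spectrally initialized RGD without resampling.

**Table 1: Guarantees for spectrally initialized methods with Gaussian measurements.**

| Method | Sufficient ratio | Converse | Scope |
|---|---|---|---|
| RGD [Wei et al., 2016] | $C\kappa^2r$ | none | all sizes |
| RGD [Cai, Wu and Xia, 2025] | $C\kappa^2$ | none | all sizes |
| Scaled GD [Li and Huang, 2026]; Gauss–Newton [Wu et al., 2026] | $C\kappa^2$ | none | all sizes |
| RGD (this paper) | $>3+2\sqrt2$ | $<3+2\sqrt2$ | fixed rank; square with $\kappa$ near $1$, or tall with any $\kappa$ |

Section 2 states the algorithm and the theorem. Section 3 gives the proof, with technical lemmas proved in the appendices. Section 4 lists open problems.

## 2 ALGORITHM AND RESULTS

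### 2.1 ALGORITHM

Let $\mathbb M_r$ be the manifold of $d_1\times d_2$ matrices of rank $r$, and let $\mathbb T_X$ be its tangent space at $X$. Let $\mathcal H_r$ denote the rank-$r$ truncated singular value decomposition (SVD). With $\mathbb T_t=\mathbb T_{X_t}$, the algorithm of Cai, Wu and Xia [2025] is

$$X_0=\mathcal H_r(\mathcal A^*b),\qquad W_t=X_t-\mathcal P_{\mathbb T_t}\mathcal A^*(\mathcal AX_t-b),\qquad X_{t+1}=\mathcal H_r(W_t).\tag{2}$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. We also put $P_U^\perp=I-UU^T$.

### 2.2 MAIN RESULT

Let $X_\star=U\Sigma V^T$ be deterministic. The rank $r$ and the singular values $\sigma_1\ge\dots\ge\sigma_r>0$ are fixed, and $\kappa=\sigma_1/\sigma_r$. The dimensions tend to infinity with

$$\frac{d_1}{d_2}\to\beta\in[1,\infty),\qquad\frac{m}{r(d_1+d_2-r)}\to\alpha\in(1,\infty).$$

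An event holds with high probability (w.h.p.) if its probability tends to one. Define

$$\alpha_c=3+2\sqrt2,\qquad\rho(\alpha)=\frac2{\sqrt\alpha}+\frac1\alpha,$$

so that $\rho(\alpha_c)=1$.

**Theorem 1.** *There are constants $\kappa_0(r)>1$ and $\beta_0(r,\kappa)<\infty$, independent of $\alpha$, for which the following hold.*

*(a) If $\alpha<\alpha_c$, then w.h.p. the set of starting points from which the iteration in (2) converges to $X_\star$ has measure zero in $\mathbb M_r$.*

*(b) Suppose that $\alpha>\alpha_c$, and that either (i) $d_1=d_2$ and $\kappa\le\kappa_0(r)$, or (ii) $\beta\ge\beta_0(r,\kappa)$. Then for every $\rho\in(\rho(\alpha),1)$ there is a constant $C$, independent of the dimensions, such that w.h.p.*

$$\|X_t-X_\star\|\le C\rho^t\sigma_r\qquad\text{for all }t\ge0.\tag{3}$$

*The same holds if $X_0$ is moved within $\mathbb M_r$ by a distance tending to zero.*

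We make three remarks.

- **The transition is sharp.** Perturb the spectral initialization by noise that has a density on $\mathbb M_r$ and vanishing size, however small. The probability of recovery then tends to $0$ below $\alpha_c$ and, in cases (i) and (ii), to $1$ above $\alpha_c$. Part (a) does not exclude that the unperturbed initialization lies exactly on the exceptional null set.
- **The threshold does not involve $\kappa$.** Case (ii) allows any condition number, with the same constant.
- **No margin above the threshold is needed.** Since $\kappa_0$ and $\beta_0$ do not depend on $\alpha$, the theorem determines the threshold exactly for every spectrum and shape it covers.

## 3 THEORETICAL ANALYSIS

We first reduce each step of (2) to finitely many rank-one blocks. After explaining what linearization can give, we derive a quadratic inequality satisfied by every step and combine it with a geometric inequality for $\mathcal H_r$.

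Throughout, $\sigma_r=1$, and $o(1)$ denotes convergence to zero in probability. Put

$$g=\sqrt2-1,\qquad\nu_\ell^2=\lim d_\ell/m\quad(\ell=1,2).$$

Then $g^2=1/\alpha_c$, $1-g^2=2g$ and $r(\nu_1^2+\nu_2^2)=1/\alpha$. With $\Delta_t=X_t-X_\star$, the update can be written as

$$W_t=\mathcal P_{\mathbb T_t}X_\star+K_t,\qquad K_t=-\mathcal P_{\mathbb T_t}(\mathcal A^*\mathcal A-\mathcal I)\Delta_t.\tag{4}$$

### 3.1 REDUCTION TO RANK ONE

The standard bound on the norm of a Gaussian three-tensor gives $\|\mathcal A(xy^T)\|\le1+\nu_1+\nu_2+o(1)$, uniformly over unit vectors $x,y$. Hence w.h.p.

$$\|\mathcal A(Z)\|\le3\|Z\|_*\qquad\text{for all }Z.\tag{5}$$

Call a fixed time $t$ *regular* if, for some $c>0$, w.h.p. each of $\mathcal A^*b,W_0,\dots,W_{t-1}$ has a gap of at least $c$ between its $r$-th and $(r+1)$-th singular values.

Under (5), $W_t$ is Lipschitz in $(X_t,X_\star,\mathcal A)$ as long as $\|X_t\|$, $\|X_\star\|$ and $1/\sigma_r(X_t)$ are bounded. Here $\mathcal A$ carries the operator norm. By Wedin's theorem, $\mathcal H_r$ is Lipschitz in the spectral norm on bounded matrices with a gap. We therefore have the following stability property.

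**(L)** Up to a regular time $t$, the iterates depend in a Lipschitz way on $\mathcal A$, on $X_\star$, and on errors made in individual steps. The constants depend only on $t,r,\kappa$ and the gap. Sufficiently small perturbations preserve half of the gap.

**Definition 1.** A *block* is a triple

$$uv^T,\qquad X=sxy^T,\qquad K=kxy^T+f_1y^T+xf_2^T,$$

where $u,v,x,y$ are unit vectors, $c_1=u^Tx>0$, $c_2=v^Ty>0$, $f_1\perp x$ and $f_2\perp y$. Put $a_\ell=(1-c_\ell^2)^{1/2}$ and $\phi_\ell=\|f_\ell\|$. The block is *symmetric* if $(u,x,f_1)$ and $(v,y,f_2)$ have the same Gram matrix.

**Lemma 1.** *Let $t$ be regular. Suppose that w.h.p. the principal angles between the singular subspaces of $X_t$ and $X_\star$ are bounded away from $\pi/2$. Then every subsequence of dimensions has a further subsequence along which $(X_\star,X_t,K_t)$ is, up to $o(1)$, an orthogonal direct sum of $r$ blocks scaled by $\sigma_1,\dots,\sigma_r$. The parameters of the blocks are deterministic. If $d_1=d_2$ and $\kappa=1$, the blocks are identical and symmetric.*

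*Proof.* Let $\hat U,\hat V$ be the orthonormal bases of the singular subspaces of $X_t$ with $U^T\hat U\succ0$ and $V^T\hat V\succ0$. Put $F_1=P_{\hat U}^\perp K_t\hat V$ and $F_2=P_{\hat V}^\perp K_t^T\hat U$. Up to rotations, the triple is determined by the $r\times r$ matrices

$$\hat U^TX_t\hat V,\quad\hat U^TK_t\hat V,\quad U^T\hat U,\quad V^T\hat V,\quad U^TF_1,\quad V^TF_2,\quad F_1^TF_1,\quad F_2^TF_2.$$

By (L), on an event of high probability their entries are bounded and $O(m^{-1/2})$-Lipschitz in the entries of the $A_i$. Lipschitz extension and Gaussian concentration show that they have deterministic limits along a subsequence.

The two reflections that reverse the $i$-th columns of $U$ and $V$ together preserve $X_\star$ and the law of $\mathcal A$. They conjugate the eight matrices by a sign matrix, so the limits are diagonal. If $\kappa=1$, permuting the columns shows that the limits are scalar. If also $d_1=d_2$, transposition followed by rotations exchanges left and right. ∎

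The bounds and iteration counts below do not depend on the subsequence. We may therefore compute with the limiting blocks.

### 3.2 LIMITATIONS OF LINEARIZATION

Let $\mathbb T=\mathbb T_{X_\star}$, and let $H$ be the restriction of $\mathcal P_{\mathbb T}\mathcal A^*\mathcal A$ to $\mathbb T$. This is a Wishart matrix, whose extreme eigenvalues tend to $(1\pm\alpha^{-1/2})^2$ [Bai and Silverstein, 2010]. Hence $\|I-H\|_2\to\rho(\alpha)$.

For small $\Delta_t$, both $(\mathcal I-\mathcal P_{\mathbb T_t})X_\star$ and $(\mathcal I-\mathcal P_{\mathbb T})\Delta_t$ are $O(\|\Delta_t\|^2)$. By (5), so is $(\mathcal P_{\mathbb T_t}-\mathcal P_{\mathbb T})(\mathcal A^*\mathcal A-\mathcal I)\Delta_t$. Also $\mathcal H_r(X_\star+Z)=X_\star+\mathcal P_{\mathbb T}Z+O(\|Z\|^2)$. Thus (4) gives

$$\Delta_{t+1}=(I-H)\mathcal P_{\mathbb T}\Delta_t+O(\|\Delta_t\|^2),\tag{6}$$

with a constant independent of the dimensions.

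Equation (6) proves contraction only within a radius of order $1-\rho(\alpha)$. To obtain a radius independent of $\alpha$, we must determine the sign of the nonlinear terms.

### 3.3 KEY QUADRATIC INEQUALITY

The algorithm uses $\mathcal A$ only by applying $\mathcal A^*\mathcal A$ to $X_\star,\Delta_0,\Delta_1,\dots$ in turn. This permits the Gaussian conditioning of Bolthausen [2014] and Bayati and Montanari [2011].

**Lemma 2.** *Fix $t$ and let $n=t+2$. There are random orthonormal matrices $Z_1,\dots,Z_n$ and independent matrices $G_1,\dots,G_n$ with independent $\mathcal N(0,1/m)$ entries that have the following properties. The span of $Z_1,\dots,Z_j$ contains the first $j$ of $X_\star,\Delta_0,\dots,\Delta_t$, and $G_j$ is independent of these matrices and of $Z_1,\dots,Z_j$. If $Y$ is the $j$-th matrix in that list, then*

$$\mathcal A^*\mathcal AY=\sum_{i\le j}\langle Z_i+G_i,Y\rangle(Z_i+G_i)+o(1)\quad\text{in spectral norm}.$$

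The iterates depend on the $G_j$ in a complicated way. The next bound lets us ignore this dependence.

**Lemma 3.** *Fix $n$ and $R$. Uniformly over matrices $Y_1,\dots,Y_n$ with rank and norm at most $R$,*

$$\sum_j\langle G_j,Y_j\rangle\le\nu_1\big\|P_U^\perp[Y_1\ \cdots\ Y_n]\big\|_*+\nu_2\big\|P_V^\perp[Y_1^T\ \cdots\ Y_n^T]\big\|_*+o(1).$$

Both lemmas are proved in Appendix A. Define the vectors $\zeta(Y)=(\langle Z_j,Y\rangle)_j$ and $h(Y)=(\langle G_j,Y\rangle)_j$. Then $\|\zeta(Y)\|\le\|Y\|$. By Lemma 2, uniformly over bounded $Y\in\mathbb T_t$,

$$-\langle K_t,Y\rangle=\langle h(\Delta_t),\zeta(Y)\rangle+\langle\zeta(\Delta_t)+h(\Delta_t),h(Y)\rangle+o(1).\tag{7}$$

For a block with $s>0$, put $\Delta=X-uv^T$ and

$$z_1=sP_u^\perp x,\qquad z_2=sP_v^\perp y,\qquad z_1'=P_u^\perp Ky,\qquad z_2'=P_v^\perp K^Tx.$$

The pair $z=(z_1,z_2)$ is the current error in the singular vectors. The pair $z'=(z_1',z_2')$ is the next error to first order. With $\bar\ell=3-\ell$, define

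$$\mathcal N_\ell=\big(2g\|z_\ell\|^2+\|z_\ell'-gz_\ell\|^2\big)\Big(1+\frac{\phi_{\bar\ell}^2}{2gs^2}\Big),$$

$$\mathcal S=g\big(\|\Delta\|^2+\|K\|^2+\mathcal N_1+\mathcal N_2\big)-2\|K\|^2.$$

**Lemma 4.** *Let $\alpha\ge\alpha_c$. If the blocks in Lemma 1 have $s>0$, then*

$$\sum_i\sigma_i^2\mathcal S^{(i)}\ge2g^2\Big(1-\frac{\alpha_c}\alpha\Big)\sum_i\sigma_i^2\|z^{(i)}\|^2\ge0.$$

*Proof.* We omit $o(1)$ terms. Take $Y=-K_t$ in (7), and write $h=h(\Delta_t)$ and $h'=h(-K_t)$. The arithmetic–geometric mean inequality gives

$$2\|K_t\|^2\le g\big(\|\Delta_t\|^2+\|K_t\|^2\big)+J^2/g,\tag{8}$$

where

$$J^2=\|h\|^2+\|h'\|^2+2g\langle h,h'\rangle=2g\|h\|^2+\|h'+gh\|^2.$$

For some unit vector $(\lambda,\lambda')\in\mathbb R^{2n}$ we have $J=\sum_j\langle G_j,Y_j\rangle$, where

$$Y_j=\sqrt{2g}\,\lambda_j\Delta_t+\lambda_j'(g\Delta_t-K_t).$$

In one block, $P_u^\perp\Delta=z_1y^T$ and $P_u^\perp K=z_1'y^T+z_1f_2^T/s$. Its contribution to $P_U^\perp[Y_1\cdots Y_n]$ is therefore $\sigma_i$ times

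$$z_1\big(\sqrt{2g}\,\lambda\otimes y-\lambda'\otimes f_2/s\big)^T+(gz_1-z_1')(\lambda'\otimes y)^T.$$

Since $f_2\perp y$, this matrix has nuclear norm at most

$$\sqrt{2g}\,\|z_1\|\Big(\|\lambda\|^2+\frac{\phi_2^2}{2gs^2}\|\lambda'\|^2\Big)^{1/2}+\|z_1'-gz_1\|\,\|\lambda'\|\le\mathcal N_1^{1/2},$$

by Cauchy–Schwarz. The transposed term is treated in the same way. Lemma 3 and Cauchy–Schwarz now give

$$J^2\le r(\nu_1^2+\nu_2^2)\sum_i\sigma_i^2\big(\mathcal N_1^{(i)}+\mathcal N_2^{(i)}\big).$$

Insert this into (8), and use $r(\nu_1^2+\nu_2^2)=g^2\alpha_c/\alpha$ and $\mathcal N_\ell\ge2g\|z_\ell\|^2$. ∎

### 3.4 THE EFFECT OF CURVATURE

For a block, let $X_+=\mathcal H_1(\mathcal P_{\mathbb T_X}(uv^T)+K)$. A subscript $+$ denotes a quantity evaluated at $X_+$. Put

$$\delta=u^T\Delta v,\qquad N=sa_1a_2,\qquad k_\star=u^TKv,\qquad\eta=\|z+z'\|.$$

Our Lyapunov function is

$$\Phi=\|z\|^2+g\delta^2-\tfrac g2N^2.$$

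Since $\|\Delta\|^2=\|z\|^2+\delta^2-N^2$, we have

$$\Phi=g\|\Delta\|^2+(1-g)\|z\|^2+\tfrac g2N^2,\qquad g\|\Delta\|^2\le\Phi\le2\|\Delta\|^2.\tag{9}$$

**Lemma 5.** *Suppose that a block satisfies*

$$a_1,a_2\le0.18,\qquad\phi_1,\phi_2\le0.19,\qquad|k|\le0.14,\qquad0.8\le s\le1.4.\tag{10}$$

*Then $s_+\ge0.8$, the discarded singular value is at most $s_+/5$, and*

$$\Phi_++0.002\,(\eta^2+N^2+k_\star^2)\le\Phi-\mathcal S.\tag{11}$$

*Moreover, for an absolute constant $C$,*

$$\Phi_+\le C(\eta^2+\|z\|^2+k_\star^2).\tag{12}$$

The proof is in Appendix B, and the mechanism is as follows. At $\alpha_c$, the only motion that the linear dynamics does not contract is the oscillation $z'=-z$. Along this motion, the nonlinear update shortens $z_\ell'$ by a factor of about $1-6a_{\bar\ell}^2$. This gain exceeds all the nonlinear losses in Lemma 4.

### 3.5 PROOF OF THE MAIN THEOREM

Part (b) is proved in three phases.

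**Phase I: Reaching a fixed neighborhood.** This is the only phase that uses assumption (i) or (ii). The following lemma is proved in Appendix C.

**Lemma 6.** *Fix $c_0>0$. There are $\kappa_0(r)>1$, $\beta_0(r,\kappa)$ and $T=T(r,\kappa)$, all independent of $\alpha\ge\alpha_c$, such that in cases (i) and (ii) the time $T$ is regular and $\|\Delta_T\|\le c_0$ w.h.p.*

**Phase II: Contraction in that neighborhood.** The next lemma applies to every shape and condition number.

**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\alpha>\alpha_c$, that $T$ is regular, and that $\|\Delta_T\|\le c_0$ w.h.p. Then for every $\varepsilon>0$ there is a regular time $T'$ with $\|\Delta_{T'}\|\le\varepsilon$ w.h.p.*

*Proof.* Put $\Phi_t=\sum_i\sigma_i^2\Phi^{(i)}$, so that $\Phi_T\le2c_0^2$. Suppose that $t\ge T$ is regular and $\Phi_t\le2c_0^2$. By (9), $\|\Delta_t\|\le3c_0$ in the limit.

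For $Y$ of rank at most $2r$, Lemma 3 gives $\|h(Y)\|\le(\nu_1+\nu_2)\sqrt{2r}\,\|Y\|\le\|Y\|$. So (7) gives $\|K_t\|\le3\|\Delta_t\|$, and then (4) gives $\|W_t-X_\star\|\le4\|\Delta_t\|$.

For small $c_0$, it follows that every block satisfies (10) and that $t+1$ is regular. It also follows that $\mathcal H_r$ keeps exactly one singular value from each block. Sum (11) with weights $\sigma_i^2$, and apply Lemma 4 and (12). For an absolute constant $c>0$, this gives

$$\big(1+c(1-\alpha_c/\alpha)\big)\Phi_{t+1}\le\Phi_t.$$

The induction continues, and $\Phi_t$ decreases geometrically. ∎

**Phase III: The linear regime.**

*Proof of Theorem 1.* Fix $\rho\in(\rho(\alpha),1)$. By (6), there is a dimension-independent $\varepsilon>0$ such that, w.h.p., every step taken within distance $2\varepsilon$ of $X_\star$ contracts the error by the factor $\rho$.

Lemmas 6 and 7 give a fixed regular time $T'$ with $\|\Delta_{T'}\|\le\varepsilon$. The earlier iterates are bounded by (5), so (3) follows. By (L), an $o(1)$ change of $X_0$ changes $X_{T'}$ by $o(1)$. This proves part (b).

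Part (a) is proved in Appendix D. ∎

## 4 CONCLUSION AND OPEN PROBLEMS

We have shown that unit-step RGD has its phase transition at $3+2\sqrt2$ times the number of degrees of freedom, for square matrices with $\kappa$ near one and for sufficiently tall matrices. In these cases, non-convexity costs no measurements beyond those needed for linear stability.

Part (b) does not cover every shape and spectrum, and our constants $\kappa_0$ and $\beta_0$ are not explicit. In particular, we do not claim that it covers the parameters in the experiments of Cai, Wu and Xia [2025]. By Lemma 7, the only missing step for other parameters is Phase I. When the smallest singular value is invisible to the spectral initialization, we expect this phase to take a number of steps that grows with the dimension, which would require a different argument.

It also remains open to treat growing rank, and to remove the null-set qualification in part (a).

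## A PROOFS OF THE GAUSSIAN LEMMAS

### A.1 SUPPORTING THEOREMS

The first statement combines the spectrum bound of Bandeira et al. [2023] with the formula of Lehner [1999].

**Theorem 2.** *Let $B$ be a centered symmetric $D\times D$ matrix with jointly Gaussian entries. Put $\sigma^2=\|\mathbb EB^2\|_2$, and let $v^2$ be the norm of the covariance matrix of its entries. For every deterministic $\Theta\succ0$, with probability at least $1-e^{-\tau^2}$,*

$$B\preceq\Theta^{-1}+\mathbb E[B\Theta B]+C\big(\sqrt{v\sigma}\,(\log D)^{3/4}+v\tau\big)I.$$

Indeed, the spectrum bound applies to $B-\Theta^{-1}-\mathbb E[B\Theta B]$, whose free counterpart is nonpositive by Lehner's formula.

**Theorem 3** ([Benaych-Georges and Nadakuditi, 2012]). *Let $G$ be a $d\times d$ matrix with independent $\mathcal N(0,\omega/d)$ entries, where $\omega<1$, and let $r$ be fixed. The first $r$ singular values of $UV^T+G$ tend to $1+\omega$, and the next tends to $2\sqrt\omega$. The projections of the leading singular vectors onto the spans of $U$ and $V$ have squared norms tending to $1-\omega$.*

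### A.2 PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* Let $\mathcal B$ be a Gaussian operator with $m'$ rows and entry variance $1/m$ on a Euclidean space $E$. Let $Z\in E$ be a unit vector. Rotating the rows so that $\mathcal BZ$ points along the first coordinate gives

$$\mathcal B^*\mathcal B=R\otimes R+\mathcal B'^*\mathcal B',\qquad R=\|\mathcal BZ\|Z+G'.\tag{13}$$

Here $G'$ is Gaussian on $E\cap Z^\perp$, and $\mathcal B'$ is a Gaussian operator on that space with $m'-1$ rows. They are independent of each other and of $\|\mathcal BZ\|$.

Apply (13) repeatedly, starting from $\mathcal A$. Choose $Z_j$ by Gram–Schmidt from the $j$-th matrix in the list, and arbitrarily if that matrix lies in the previous span. This choice depends only on $R_1,\dots,R_{j-1}$. On the span of $Z_1,\dots,Z_j$ we obtain $\mathcal A^*\mathcal A=\sum_{i\le j}R_i\otimes R_i$.

Complete $G_j'$ to $G_j$ by adding independent Gaussian coordinates along $Z_1,\dots,Z_j$. Then $\|R_j-Z_j-G_j\|=o(1)$. Since $\|G_j\|_2=O(1)$ and the matrices in the list have bounded nuclear norm, the claim follows. ∎

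*Proof of Lemma 3.* Write $Y_j=F_1C_jF_2^T$, where $F_1=[U\ F_1']$ and $F_2=[V\ F_2']$ have $r+nR$ orthonormal columns. Since $\|G_j\|_2=O(1)$, a finite net reduces the claim to fixed $C_1,\dots,C_n$.

Let $M_1$ and $M_2$ be $\sum_jC_jC_j^T$ and $\sum_jC_j^TC_j$ with their first $r$ rows and columns deleted. The two nuclear norms in the lemma equal $\operatorname{tr}M_1^{1/2}$ and $\operatorname{tr}M_2^{1/2}$.

Let $B$ be the symmetric dilation of $\sum_jG_j\otimes C_j$, and let $\psi=(\operatorname{vec}F_1,\operatorname{vec}F_2)$. Then $\psi^TB\psi=2\sum_j\langle G_j,Y_j\rangle$. In Theorem 2 we have $\sigma=O(1)$ and $v=O(m^{-1/2})$. For $\varepsilon>0$, take $\Theta=\Theta_1\oplus\Theta_2$, where

$$\Theta_1=P_U^\perp\otimes(\varepsilon I_r\oplus Q_1^{-1})+\varepsilon^{-1}UU^T\otimes I,\qquad Q_\ell=\nu_\ell M_\ell^{1/2}+\varepsilon I,$$

and $\Theta_2$ is defined likewise from $V$ and $Q_2$. Using $\mathbb E[G_j^TAG_j]=(\operatorname{tr}A/m)I$, we obtain, uniformly in $F_1$ and $F_2$,

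$$\begin{aligned}\psi^TB\psi&\le\sum_\ell\big(\operatorname{tr}Q_\ell+\nu_\ell^2\operatorname{tr}(Q_\ell^{-1}M_\ell)\big)+O(\varepsilon)+o(1)\\&\le2\sum_\ell\nu_\ell\operatorname{tr}M_\ell^{1/2}+O(\varepsilon)+o(1).\end{aligned}$$

Let $\varepsilon\to0$. ∎

## B PROOF OF THE CURVATURE INEQUALITY

*Proof of Lemma 5.* Write $u=c_1x+a_1e_1$ and $v=c_2y+a_2e_2$, with unit vectors $e_1\perp x$ and $e_2\perp y$. Put

$$\tau_\ell=\langle f_\ell,e_\ell\rangle,\qquad\eta_\ell=\|z_\ell+z_\ell'\|,\qquad\iota_\ell=\langle z_\ell,z_\ell'\rangle/s=ka_\ell^2-c_\ell a_\ell\tau_\ell.$$

The matrix to be truncated is

$$W=wxy^T+p_1y^T+xp_2^T,\qquad w=c_1c_2+k,\qquad p_\ell=f_\ell+c_{\bar\ell}a_\ell e_\ell.$$

With $\pi_\ell=\|p_\ell\|$, assumption (10) gives

$$c_\ell^2\ge0.9676,\qquad0.827\le w\le1.14,\qquad\pi_\ell^2\le0.137,\qquad|\iota_\ell|\le0.039.$$

**The truncation.** Let $s_+\ge s_-$ be the singular values of $W$, and let $D=s_+^2-s_-^2$. Its leading singular vectors are $\cos\theta_1\,x+\sin\theta_1\,p_1/\pi_1$ and $\cos\theta_2\,y+\sin\theta_2\,p_2/\pi_2$. The $2\times2$ SVD gives

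$$\sin2\theta_\ell=\frac{2w\pi_\ell}D,\qquad\sin\theta_\ell\le\frac{\pi_\ell}{s_+},\qquad s_+^2\ge w^2+\pi_\ell^2,\qquad s_+s_-=\pi_1\pi_2,$$

$$D^2=w^4+2w^2(\pi_1^2+\pi_2^2)+(\pi_1^2-\pi_2^2)^2.$$

Hence $s_+\ge0.8$, $s_-\le s_+/5$, $\sin^2\theta_\ell\le0.17$, and

$$1.47\le\frac2{\sqrt{w^2+4(0.137)}}\le\frac{2w}D\le\frac2{\sqrt{w^2+2\pi_\ell^2}}.\tag{14}$$

Apply $W$ and $W^T$ to the leading singular vectors. Since $P_u^\perp Wy=z_1'$ and $P_v^\perp W^Tx=z_2'$, we find

$$z_{+,\ell}=\cos\theta_{\bar\ell}\,z_\ell'+\pi_{\bar\ell}\sin\theta_{\bar\ell}\,z_\ell/s.\tag{15}$$

Also $u^TWv-1=k_\star-a_1^2a_2^2$ and $|u^T(W-X_+)v|\le(s_-/s_+)N_+$. Therefore

$$|\delta_+|\le|k_\star|+0.041N+0.2N_+.\tag{16}$$

Since $N\le\|z\|$ and $N_+\le\|z_+\|$, inequality (12) follows from (15) and (16).

**Splitting the inequality.** Expanding $\|K-z_1'y^T-xz_2'^T-k_\star uv^T\|^2\ge0$ gives

$$\|K\|^2\ge\|z'\|^2-2\iota_1\iota_2+k_\star^2.\tag{17}$$

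The first factor of $\mathcal N_\ell$ equals $\eta_\ell^2-2\sqrt2s\iota_\ell$. Multiplied by $g$, it also equals $(1-g)(\|z_\ell\|^2+\|z_\ell'\|^2)-g^2\eta_\ell^2$. Combining these identities with (9), (15) and (17), we obtain

$$\Phi_+-\Phi+\mathcal S\le I_0+I_1+I_2,$$

where, for $\ell=1,2$,

$$\begin{aligned}I_0&=g\delta_+^2-(2-g)k_\star^2-\tfrac g2(N^2+N_+^2),\\ I_\ell&=\iota_\ell\Gamma_{\bar\ell}+\sin^2\theta_{\bar\ell}\big(\pi_{\bar\ell}^2a_\ell^2-\|z_\ell'\|^2\big)-\Big(g^2-\frac{\phi_{\bar\ell}^2}{2s^2}\Big)\eta_\ell^2,\\ \Gamma_\ell&=\frac{2w\pi_\ell^2}D-\frac{\sqrt2\phi_\ell^2}s+(2-g)\iota_\ell.\end{aligned}$$

**Bounding $I_0$.** By (16) and Cauchy–Schwarz, $\delta_+^2\le1.42(k_\star^2+0.1N^2+0.1N_+^2)$. Hence $I_0\le-0.1(k_\star^2+N^2)$.

**Bounding $\Gamma_\ell$.** We claim that

$$-\eta_\ell^2\le\Gamma_\ell\le0.29.\tag{18}$$

Drop the index $\ell$ for this step, and write $\bar c=c_{\bar\ell}$. We have $\pi^2=\phi^2+2\bar ca\tau+\bar c^2a^2$ and

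$$\eta^2=(s+k)^2a^2-2(s+k)ca\tau+\phi^2-a^2\tau^2.$$

The lower bound in (14) gives

$$\Gamma\ge-0.3\phi^2+\lambda a\tau+1.2a^2,\qquad\lambda=2.94\bar c-(2-g)c\in[0,1.39].$$

- Suppose $\tau\le0$. Minimizing over $a$ gives $\Gamma\ge-0.71\phi^2$, while $\eta^2\ge c^2\phi^2\ge0.96\phi^2$. Also $\pi^2\le0.0685$, so (14) gives $\Gamma\le0.166+1.586(0.039)<0.29$.
- Suppose $\tau>0$. The triangle inequality gives $c\phi\le\eta+1.54a$. Hence $0.3\phi^2\le0.311(\eta+1.54a)^2\le\eta^2+1.2a^2$. Also $\iota\le0.0046$, so (14) gives $\Gamma\le0.28+1.586(0.0046)<0.29$.

This proves (18).

**Bounding $I_\ell$.** By (10), $g^2-\phi_{\bar\ell}^2/(2s^2)\ge0.143$. Put $A=\|z_\ell\|=sa_\ell$ and $B=\|z_\ell'\|$, so that $\eta_\ell^2=A^2+B^2+2s\iota_\ell$.

- Suppose $\iota_\ell\ge0$. The first two terms of $I_\ell$ sum to at most $0.3625\,s\iota_\ell+0.0364A^2$. This is at most $0.102\eta_\ell^2$, because $s\iota_\ell\le AB$ and $0.1585AB\le0.0656A^2+0.102B^2$.
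- Suppose $\iota_\ell<0$. The first term is at most $0.039\eta_{\bar\ell}^2$ by (18). Since $A\le B+\eta_\ell$, the second is at most $0.17\,\pi_{\bar\ell}^2\eta_\ell^2/(s^2-\pi_{\bar\ell}^2)\le0.047\eta_\ell^2$.

In both cases $I_\ell\le-0.041\eta_\ell^2+0.039\eta_{\bar\ell}^2$. Thus $I_1+I_2\le-0.002(\eta_1^2+\eta_2^2)$, which proves (11). ∎

## C PROOF OF INITIALIZATION

This appendix proves Lemma 6. Throughout, $\alpha\ge\alpha_c$.

### C.1 SQUARE MATRICES

First let $d_1=d_2$ and $\kappa=1$. We work with one of the $r$ identical symmetric blocks, and drop the index $\ell$ from $a_\ell,c_\ell,\phi_\ell,\pi_\ell,\theta_\ell$.

**The first step.** Put $\omega=1/(2\alpha)\le g^2/2$. By Lemma 2, $\mathcal A^*b=X_\star+\sqrt rG_1+o(1)$, so Theorem 3 applies and time $0$ is regular. The leading singular values exceed $\|\sqrt rG_1\|_2$ by a constant, which keeps the principal angles away from $\pi/2$. Lemma 1 and Theorem 3 then give $s=1+\omega$ and $a^2=\omega$.

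It follows that $\langle\mathcal A^*b,\Delta_0\rangle\to r(2\omega+\omega^2)$ and $\langle X_0,X_\star\rangle\to r(1-\omega^2)$. The component of $\Delta_0$ orthogonal to $X_\star$ is $\Delta_0+\omega^2X_\star+o(1)$. Its squared norm tends to $r\chi^2$, where $\chi^2=2\omega+3\omega^2-\omega^4\le0.1937$. Lemma 2 now gives

$$W_0=(1-\omega^2)\mathcal P_{\mathbb T_0}X_\star-(2\omega+\omega^2)X_0-\sqrt r\chi\,\mathcal P_{\mathbb T_0}G_2+o(1).$$

The matrix $G_2$ is independent of $X_0$. In the limit, it adds to each side of each block a new orthogonal vector of squared norm $\omega\chi^2$.

Put $\lambda=(2\omega+\omega^2)(1+\omega)\le0.1943$. In the notation of Appendix B,

$$w=(1-\omega^2)(1-\omega)-\lambda\ge0.7,\qquad0.806\le u^TWv\le1,\qquad\pi^2\le1.2\omega.$$

Thus $s_+\ge0.8$, $s_+-s_-=w\ge0.7$, and $s_-=\pi^2/s_+\le\min\{\lambda,0.13\}$.

For a symmetric block, (15) reads $z_{+,\ell}=\cos\theta\,(z_\ell'+s_-z_\ell/s)$. Here $z_\ell'$ equals $-\lambda z_\ell/s$ plus the new vector. Therefore

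$$\|z_+\|^2\le2\omega(\lambda^2+\chi^2)\le0.0398.$$

After identifying the two sides, $W$ is symmetric with eigenvalues $s_+$ and $-s_-$. So $0\le u^T(X_+-W)v\le s_-$, and $|\delta_+|\le0.194$. At time $1$ we therefore have

$$\Phi\le0.056,\qquad s\ge0.8.\tag{19}$$

**Condition (19) implies (10).** Minimizing (9) over $s$ gives

$$\Phi\ge g(s^2-2sc^2+1)+2(1-g)s^2a^2\ge g-\frac{g^2(1-a^2)^2}{g+2(1-g)a^2}.$$

The last expression increases with $a$ and exceeds $0.058$ at $a=0.18$. Hence $a\le0.18$. Also $|s-1|\le\|\Delta\|\le0.37$.

Since $\Phi\ge(1-ga^2/4)\|z\|^2$, we have $g\|z\|\le0.0983$. By (9) and Cauchy–Schwarz, $\|\Delta\|+g\|z\|\le0.39$.

Lemma 3 gives $\|h(\Delta_t)\|\le\sqrt r\,g\|z\|$. If $Y$ equals $xy^T$ in every block, it gives $\|h(Y)\|\le\sqrt{2r}\,ga$. If $Y$ equals $f_1y^T+xf_2^T$ in every block, it gives $\|h(Y)\|\le\sqrt{2r}\,g(1+a)\phi$. Using these two choices in (7) yields

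$$|k|\le g\|z\|+\sqrt2ga\,(\|\Delta\|+g\|z\|)\le0.14,$$

$$\sqrt2\phi\le g\|z\|+g(1+a)(\|\Delta\|+g\|z\|)\le0.617\|z\|+0.489\|\Delta\|\le0.263.$$

The last step again uses (9) and Cauchy–Schwarz. Thus $\phi\le0.19$, and (10) holds.

**The remaining steps.** By Lemmas 4 and 5, condition (19) is preserved and the gaps stay above $0.6$. For a symmetric block, $\|z\|^2=2sN$. Hence (11) and (12) give $\Phi_++c\Phi_+^2\le\Phi$ for an absolute constant $c>0$. For every fixed $t\ge1$, it follows that

$$\|\Delta_t\|^2\le Cr/t+o(1),$$

with an absolute constant $C$. Choose $T=T(r)$ so that $\|\Delta_T\|\le c_0/2$ w.h.p.

All the gaps, including the initial gap $(1-\sqrt\omega)^2$, are bounded below independently of $\alpha$. By (L), replacing $\Sigma=I$ by any $\Sigma$ with $\kappa\le\kappa_0(r)$ preserves regularity and moves $X_T$ by at most $c_0/4$. Taking $\kappa_0(r)$ close enough to $1$ proves case (i).

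### C.2 TALL MATRICES

Let $H_V$ be the compression of $\mathcal A^*\mathcal A$ to the subspace $\{LV^T:L\in\mathbb R^{d_1\times r}\}$. It is a Wishart matrix with ratio $\gamma=r\nu_1^2\le g^2$. Consider the linear trajectory

$$\bar X_t=X_\star-(I-H_V)^{t+1}X_\star.$$

Let $M_j$ be the $j$-th moment of $1-\lambda$ when $\lambda$ has the Marchenko–Pastur law with ratio $\gamma$. Orthogonal invariance gives

$$\|\bar X_t-X_\star\|^2\to M_{2t+2}\|X_\star\|^2,\qquad U^T\bar X_tV\to(1-M_{t+1})\Sigma.$$

We have $|1-\lambda|<1$ almost surely, $M_1=0$ and $M_2=\gamma$. Hence $|M_j|\le g^2$ for $j\ge1$, and $\sigma_r(\bar X_t)\ge0.8$ w.h.p. By Dini's theorem, $M_{2t+2}\to0$ uniformly over $\gamma\in[0,g^2]$. Choose $T=T(r,\kappa)$ so that $\|\bar X_T-X_\star\|\le c_0/2$ w.h.p.

We now show that $\bar X_t$ is an approximate orbit of (2). Implied constants below depend only on $r$ and $\kappa$. By Lemma 2 and the singular value bounds for a tall Gaussian matrix,

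$$(\mathcal A^*b)^T(\mathcal A^*b)=V\Sigma^2V^T+\nu_1^2\|X_\star\|^2I+O(\beta^{-1/2})$$

in spectral norm. For large $\beta$, time $0$ is therefore regular, and

$$X_0=(\mathcal A^*b)VV^T+O(\beta^{-1/2})=\bar X_0+O(\beta^{-1/2}).$$

Let $\bar P_t$ be the projection onto the column space of $\bar X_t$. Before truncation, an RGD step from $\bar X_t$ gives

$$\bar X_{t+1}-\bar P_t\,\mathcal A^*\mathcal A(\bar X_t-X_\star)\,P_V^\perp.$$

The matrices $A_iP_V^\perp$ are independent of $\bar P_t$ and of $\mathcal A(\bar X_t-X_\star)$. So the last term has norm $O(\sqrt{rd_2/m})=O(\beta^{-1/2})$ w.h.p.

By (L), for $\beta\ge\beta_0(r,\kappa)$ the time $T$ is regular and $\|X_T-\bar X_T\|\le c_0/2$. This proves case (ii), and completes the proof of Lemma 6. ∎

## D PROOF OF INSTABILITY

*Proof of Theorem 1(a).* We use the stable manifold argument of Lee et al. [2019]. The RGD map $\Psi(X)=\mathcal H_r(W(X))$ need not be a global diffeomorphism, so we first prove the following claim.

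*Claim.* Almost surely, for almost every $X\in\mathbb M_r$, the matrix $W(X)$ has a gap after its $r$-th singular value and $D\Psi(X)$ is invertible.

By Fubini's theorem we may fix $X$, and we may assume $X_\star\notin\mathbb T_X$. Apply (13) with $Z$ proportional to $X-X_\star$. Since $Z\notin\mathbb T_X$, the projection of $Z^\perp$ onto $\mathbb T_X$ is surjective. Thus $W=W(X)$, which is a function of $R$, has a density on $\mathbb T_X$. Since $m-1\ge\dim\mathbb T_X$, the compression $B$ of $\mathcal B'^*\mathcal B'$ to $\mathbb T_X$ has a density on the symmetric operators. It is independent of $R$.

Almost every $W\in\mathbb T_X$ has a gap, and the singular subspaces of $\mathcal H_r(W)$ make no right principal angle with those of $X$. To see this, consider all pairs consisting of a tangent space and a rank-$2r$ matrix $W$ in it. Such a pair is specified by $W$ together with an arbitrary $r$-dimensional subspace of its column space, which serves as the column space of $X$. The gap and the condition on the left angles are generic in this parametrization. Transposition handles the right angles, and orthogonal invariance transfers the statement to each fixed $\mathbb T_X$.

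The kernel of $D\mathcal H_r(W)$ is the normal space at $\mathcal H_r(W)$. By the condition on the angles, it meets $\mathbb T_X$ only in zero. Now $DW(X)=-B+L_R$, where $L_R$ depends only on $R$. Given $R$, the determinant of $D\Psi(X)=D\mathcal H_r(W)\circ DW(X)$ is therefore a polynomial in $B$ whose leading part is a nonzero multiple of $\det B$. It is nonzero almost surely, which proves the claim.

By the claim, $\Psi$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null, whichever way ties in $\mathcal H_r$ are broken.

By (6), $D\Psi(X_\star)=I-H$, which is invertible almost surely. If $\alpha<\alpha_c$, then w.h.p. it has an eigenvalue below $-1$. The center-stable manifold theorem [Shub, 1987, Theorem III.7] then gives a neighborhood of $X_\star$ such that the points whose forward orbits stay in it lie in a disc of positive codimension. Every orbit that converges to $X_\star$ eventually enters this disc. Its starting point therefore lies in a countable union of null sets. ∎
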